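# Sharp Bounds for the Coherence of Kernel Matrices with Application to the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Several error bounds for the Nyström method assume that the eigenvectors of the kernel matrix are incoherent. We ask when a kernel matrix built from random data has this property, and answer the question for two families of kernels on the circle. When the eigenvalues follow a $p$-power law with $p>1$, the top $r$ eigenvectors have coherence $N^{o(1)}(1+r/\sqrt N)$, where $N$ is the number of data points. The full eigenvector matrix is then almost maximally coherent. When the eigenvalues decay like $\exp(-ck^\beta)$, the coherence is $N^{o(1)}(1+r^{1-\beta}/\sqrt N)$ for $r\le N^{1-\varepsilon}$. Incoherence therefore ends at rank $N^{1/(2-2\beta)}$ if $\beta<1/2$. If $\beta\ge1/2$, which includes the periodic Gaussian kernel, it persists up to rank $N/\mathrm{polylog}\,N$. The upper bound uses matrix concentration, and the lower bound shows that the eigenvectors are localized. As an application, we show that the Nyström extension fails to approximate eigenvectors of index far below the number of sampled points.

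## 1 Introduction

The Nyström method approximates a large kernel matrix from a few of its columns (Williams and Seeger, 2001). Sampling the columns uniformly is natural when no data point matters much more than the others. A common way to express this is through the entries of the eigenvectors.

Let $K\in\mathbb R^{N\times N}$ be a kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $V=(\mathbf v_1,\dots,\mathbf v_N)$. The coherence of the top $r$ eigenvectors is
$$\mu(r)=\sqrt N\,\max_{k\le r}\|\mathbf v_k\|_\infty\in[1,\sqrt N].$$
Talwalkar and Rostamizadeh (2010) analyzed matrices of rank $r$ in terms of $\mu(r)$. Jin, Yang, Mahdavi, Li and Zhou (2011) treated matrices of full rank in terms of $\mu=\mu(N)$. They showed that if the eigenvalues follow a $p$-power law and $\mu$ is small, then $m\ge C\mu^2\ln^2N$ columns give an approximation $\widetilde K$ with
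$$\|K-\widetilde K\|_2\le\widetilde O\big(N/m^{p-1}\big).\tag{1}$$
Their main example of a power law is the Sobolev kernel on the torus.

This leaves open whether the example is incoherent. Its eigenfunctions are sines and cosines, and so are the eigenvectors of $K$ when the data are equally spaced. We show that random data behave differently. Consider a kernel on the circle whose Fourier coefficients decay like $\exp(-c|j|^\beta)$, or like $|j|^{-p}$, in which case we put $\beta=0$. We prove that, simultaneously for all $k\le N^{1-\varepsilon}$,
$$\|\mathbf v_k\|_\infty=N^{o(1)}\max\Big(\frac1{\sqrt N},\ \frac{k^{1-\beta}}N\Big).\tag{2}$$
For $\beta\le1$, the quantity $k^{1-\beta}$ is the order of the inverse relative eigengap of the kernel at index $k$. Up to factors $N^{o(1)}$, there are three regimes.

| Decay | Incoherent range | Beyond this range, $\mathbf v_k$ lives on |
|---|---|---|
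| power law, any $p>1$ | $k\le N^{1/2}$ | $N^2/k^2$ points |
| $0<\beta<1/2$ | $k\le N^{1/(2-2\beta)}$ | $N^2/k^{2-2\beta}$ points |
| $\beta\ge1/2$ | $k\le N/\mathrm{polylog}\,N$ | not determined here |

The closest results on kernel matrices are the relative perturbation bounds of Jirak and Wahl (2020) and Stankewitz and Wahl (2026). For our kernels with $\beta\le 1$, the latter control $\mathbf v_k$ in the Euclidean norm when $k^{2-\beta}\le N/\mathrm{polylog}\,N$. The bound (2) is entrywise and two-sided, and it continues past the perturbative range. Modell (2024, Theorem 3) states that the trailing eigenvectors have entries $O(N^{-1/2})$, under hypotheses that periodic Sobolev kernels satisfy. By (2), that statement cannot hold as written.

The length $N^2/k^2$ is known for the nearest neighbor chain with random masses (Matsuda and Ishii, 1970; Ajanki and Huveneers, 2011; Bernardin et al., 2019). Our case $p=2$ is a continuum version of that model. For general $p$ and $\beta$ the eigenvalue equation is nonlocal and has no transfer matrix. Localization for nonlocal lattice operators was proved by Jakšić and Molchanov (1999) and Jiang and Shi (2026) at a fixed strength of disorder. Here the disorder vanishes as $N$ grows, and we need the order of the localization length.

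Our second contribution is to work out the consequences for the Nyström method. For the Sobolev kernel on the circle, the condition behind (1) forces $m\ge N^{1-o(1)}$, whereas the subspace coherence used by Gittens (2011) stays bounded. We also identify a range of indices in which the Nyström extension of an eigenvector is nearly orthogonal to its target.

## 2 Notations and Background

Let $x_1,\dots,x_N$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $K=[\kappa(x_i,x_{i'})]$, where $\kappa(x,x')=\sum_{j\in\mathbb Z}a_je^{2\pi \mathrm ij(x-x')}$ and $a_j=a_{-j}>0$. We consider two families.

- **(P)** $a_j^{-1/p}=|j|+O(1)$ with $p>1$, for example $a_j=(1+j^2)^{-p/2}$. We set $\beta=0$, $\sigma(t)=t^{-p}$ and $s=\min(p/2,3/4)$.
- **(E)** $a_j=\sigma(|j|)$, where $\sigma(t)=\exp(-c_0t^\beta)$ and $c_0,\beta>0$. We set $s=3/4$.

Constants $c,C$ may depend on the kernel and on $\varepsilon$, and $N$ is large. The symbol $\widetilde O$ hides powers of $\ln N$, and $\langle x\rangle=1+|x|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$.

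We will stretch the circle so that a chosen frequency $t$ becomes $1$. Let $t_0\le t\le N(\ln N)^{-C_0}$, where $t_0$ and $C_0$ are large constants. On the circle of length $\Lambda=2\pi t$, define
$$w=\frac\Lambda N,\qquad \nu=w\sum_{i=1}^N\delta_{\Lambda x_i},\qquad W=\nu-1 .$$
Measures act on functions by multiplication, and functions of the frequency $\xi$ act as Fourier multipliers. Put
$$\text{(P): } P=p,\quad A(\xi)=|\xi|^p;\qquad\quad \text{(E): } P=c_0\beta t^\beta,\quad A(\xi)=\chi_0(|\xi|)\,e^{P(|\xi|^\beta-1)/\beta}.$$
Here $\chi_0$ is smooth and increases from $0$ to $1$ on $[1/8,1/4]$. In both cases $A(1)=1$ and $A'(1)=P\asymp t^\beta$. For large $t_0$ we have $P\ge1$ and $\xi A'\ge(1+cP)A$. Consequently
$$1+A(\xi)\ge c\langle\xi\rangle^{2s},\qquad \alpha A(\xi/\alpha)\le\alpha^{-cP}A(\xi)\quad(\alpha\ge1).\tag{3}$$
We also define
$$G=\frac1{1+A},\qquad R=\frac1{A-1}-\frac{2/P}{\xi^2-1},\qquad \mathcal Lu=u-G(1+\nu)u .$$
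The poles of $R$ at $\pm1$ cancel.

We write $\|\cdot\|$ and $\|\cdot\|_-$ for the Sobolev norms of $H^s$ and $H^{-s}$, and $B(x,L)$ for the arc of radius $L$ around $x$. Let $\Gamma$ consist of $\lceil\Lambda\rceil$ equally spaced points. Let $(\psi_n)_{n\in\Gamma}$ be a partition of unity with uniformly bounded derivatives and $\operatorname{supp}\psi_n\subset B(n,1)$. With $q=s+\frac12\in(1,2s)$, define
$$\|u\|_I^2=\sum_{n\in I\cap\Gamma}\|\psi_nu\|^2,\qquad \|u\|_{\max}=\max_n\|\psi_nu\|,\qquad \|u\|_{x,L}^2=\sum_n\Big\langle\frac{n-x}L\Big\rangle^{-2q}\|\psi_nu\|^2 .$$
We use the following standard facts, whose constants do not depend on $\Lambda$ (Triebel, 1992). The squared $H^{\pm s}$ norm of $u$ is comparable to the sum of those of the pieces $\psi_nu$. Since $s>1/2$, the space $H^s$ is an algebra and $\sup|u|\le C\|u\|_{\max}$.

**Lemma 1.** *The multipliers $G,R:H^{-s}\to H^s$ have norm $O(1)$, and $|R'(\xi)|\le CP\langle\xi\rangle^{-2s}$. For $|x|\ge1$, their convolution kernels on the line, and each derivative of these kernels, are $O(\omega(x))$, where $\omega(x)=\langle x\rangle^{-1}\langle x/P\rangle^{-2s}$.*

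On a circle the kernels are periodized. Hence, if $P\le\Lambda$ and $f$ is supported in $B(n',1)$,
$$\|\psi_nGf\|\le C\,\omega(n-n')\,\|f\|_-.\tag{4}$$

Call the sample *regular* if $\|1_IW\|_-\le\sqrt w\ln^4N$ for every arc $I$ of length at most $1$.

**Lemma 2.** *The sample is regular with probability at least $1-\exp(-\ln^3N)$. For a regular sample, $W:H^s\to H^{-s}$ has norm $\widetilde O(\sqrt w)$, and so does $RW$ for each of the norms $\|\cdot\|$ and $\|\cdot\|_{\max}$. Unit arcs have $\nu$-mass $O(1)$, and $\int u^2d\nu\le C\|u\|^2$.*

Proofs not given in the text are in the appendix.

## 3 Coherence Bounds for the Eigenvector Matrix

We begin by converting eigenvectors into approximate solutions of $\mathcal Lu=0$. From now on $t$ lies in the grid $N^{-\beta-2}\mathbb Z$. There are polynomially many such $t$, so an event that holds w.o.p. for each of them holds w.o.p. for all of them.

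**Proposition 3.** *W.o.p., the following holds for every $k\le N(\ln N)^{-C_0-1}$. Either $k=O(1)$ and $\|\mathbf v_k\|_\infty=O(N^{-1/2})$, or there is a $t\asymp k$ for which $u(x)=\lambda_k^{-1}\sum_iV_{i,k}\,\kappa(x/\Lambda,x_i)$ satisfies*
$$u(\Lambda x_i)=V_{i,k},\qquad\|u\|^2\le Cw,\qquad\|\mathcal Lu\|\le C\|u\|/\Lambda.\tag{5}$$

**Proof.** For $|t'-t|\le N^{-\beta-2}$, let $\tilde A(j/t)=\sigma(t')/a_j$. In both families $|\tilde A-A|\le C(1+A)/t$. By (3) and Lemma 2, $\pm W\le\frac13(1+\tilde A)$ as quadratic forms. Therefore
$$\|u\|^2\le C\Big(\langle\tilde Au,u\rangle+\int u^2d\nu\Big).\tag{6}$$

The form $\langle\tilde Au,u\rangle$ is $\Lambda\sigma(t')$ times the squared reproducing kernel norm of $u(\Lambda\,\cdot)$. So the number of eigenvalues of $K/N$ above $\sigma(t')$ is the negative index of $\tilde A-\nu=\tilde A-1-W$. This index lies between the number of frequencies with $\tilde A<1/2$ and the number with $\tilde A<2$. Both numbers are of order $t$.

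If $\lambda_k/N>\sigma(2t_0)$, it follows that $k=O(1)$, and $\mathbf v_k=K\mathbf v_k/\lambda_k$ gives the first alternative. Otherwise $\lambda_k/N=\sigma(t')$ with $t'\asymp k$, and we take for $t$ the nearest grid point. Comparing Fourier coefficients gives $\tilde Au=\nu u$. Thus $\langle\tilde Au,u\rangle=\int u^2d\nu=w$, and (6) bounds $\|u\|$. Finally, $\mathcal Lu=[(1+\tilde A)^{-1}-G](1+\nu)u$, and the symbol in brackets is $O(\langle\xi\rangle^{-2s}/t)$. ∎

### 3.1 Upper Bound using Matrix Concentration

**Theorem 4.** *There is a constant $C$ such that, w.o.p., for all $k\le N(\ln N)^{-C}$,*
$$\|\mathbf v_k\|_\infty\le\widetilde O\big(N^{-1/2}+k^{1-\beta}/N\big).$$
*In case (P) this holds for all $k\le N$.*

To prove the theorem, we reduce the nonlocal equation to a second order differential equation with a small remainder. For a regular sample, Lemma 2 allows us to define
$$Z=(1-RW)^{-1},\qquad T=WZ .$$
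The symmetric operator $T$ is the T-matrix of multiple scattering theory.

Given $\xi_0\in[\frac12,\frac32]$ and $1\le\ell\le\Lambda$, put $D(\xi)=|\xi^2-\xi_0^2|+1/\ell$. Let $\|y\|_D^2=\langle Dy,y\rangle$, and let $\|\cdot\|_{D^*}$ be the dual norm. Then
$$\|y\|\le C\sqrt\ell\,\|y\|_D,\qquad\|y\|_{\max}\le C\sqrt{\ln N}\,\|y\|_D,\tag{7}$$
$$\|y\|_D\le\|y''+\xi_0^2y\|_{D^*}+\ell^{-1/2}\|y\|_{L^2}.\tag{8}$$
Only the second bound in (7) needs comment. On $|\xi|\le2$ it follows from Cauchy–Schwarz and $\Lambda^{-1}\sum_{|\xi|\le2}1/D(\xi)\le C\ln N$. On $|\xi|>2$ the $D$-norm dominates the $H^1$ norm.

**Lemma 5.** *There is a non-random $\xi_0\in[\frac12,\frac32]$ with the following properties. The number $\Sigma_0=P(\xi_0^2-1)/2$ is $\widetilde O(w)$. With $Q=T-W-\Sigma_0$, for each $\ell\in[1,\Lambda]$ we have w.o.p.*
$$\|W\|_{D\to D^*}=\widetilde O(\sqrt{w\ell}),\qquad\|Q\|_{D\to D^*}=\widetilde O(w\sqrt\ell+wP).$$

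We now fix
$$\ell=\min\big(\Lambda,\ P^2w^{-1}(\ln N)^{-C_1}\big).$$
We choose $C_1$, and then $C_0$, so large that $\ell\ge1$ and the two norms in Lemma 5 add up to at most $P/4$. A regular sample satisfying these bounds is called *typical*.

**Proposition 6.** *Let the sample be typical and let $u\in H^s$. Put $g=\mathcal Lu$ and $g_1=(1+\nu)g$. There is a function $y$ with $\|y\|_{H^1}\le C\|u\|$ and $\|u-Zy\|\le C\|g\|$ such that*
$$-y''-\xi_0^2y=\frac2P(Wy+e),\qquad e=Qy+g_1+TRg_1,\tag{9}$$
*where $e$ is a finite measure. Moreover,*
$$\|y\|_D\le C\big(\ell^{-1/2}\|u\|+\ell^{1/2}\|g\|/P\big).\tag{10}$$

**Proof.** Let $u_1=u-g=G(1+\nu)u$. Then $(A-1)u_1=f$, where $f=Wu_1+g_1$ is a finite measure with $\|f\|_-\le C\|u\|$. Put $y=u_1-Rf$. The definition of $R$ gives $-y''-y=\frac2Pf$, and hence $\|y\|_{H^1}\le C\|u\|$.

From $u_1=y+RWu_1+Rg_1$ we obtain $u_1=Z(y+Rg_1)$. This bounds $u-Zy$ and gives $f=Ty+TRg_1+g_1$. Hence (9) holds with $e=f-(W+\Sigma_0)y$.

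Now insert (9) in (8). The terms $Wy$ and $Qy$ contribute at most $\frac12\|y\|_D$. By the dual form of (7), the terms containing $g_1$ contribute at most $C\sqrt\ell\,\|g\|/P$. This proves (10). ∎

**Proof of Theorem 4.** Apply Proposition 6 to the function in (5). Since $\ell\le\Lambda$, we get $\|y\|_D\le C\ell^{-1/2}\|u\|$. By Lemma 2 and (7),
$$\|\mathbf v_k\|_\infty\le C\|Zy\|_{\max}+C\|g\|\le\widetilde O\big(\sqrt{w/\ell}\big)=\widetilde O\big(N^{-1/2}+w/P\big),$$
and $w/P\asymp k^{1-\beta}/N$. In case (P), the remaining indices are covered by $\|\mathbf v_k\|_\infty\le1$. ∎

### 3.2 Lower Bound using Multiscale Analysis

By Theorem 4, a set carrying half the mass of $\mathbf v_k$ has at least $\min(N,N^2/k^{2-2\beta})$ elements, up to logarithms. The next theorem shows that about this many elements carry almost all of it.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds w.o.p. For every $k\le N^{1-\varepsilon}$ there is a set $S_k\subset\{1,\dots,N\}$ with*
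$$|S_k|\le N^{\varepsilon}\,\frac{N^2}{k^{2-2\beta}},\qquad\sum_{i\notin S_k}V_{i,k}^2\le N^{-c}.$$

Since $\|\mathbf v_k\|_\infty^2\ge1/(2|S_k|)$, Theorems 4 and 7 give (2). They also determine the coherence.

**Corollary 8.** *For every $\varepsilon\in(0,1)$, w.o.p., for all $r\le N^{1-\varepsilon}$,*
$$N^{-2\varepsilon}\Big(1+\frac{r^{1-\beta}}{\sqrt N}\Big)\le\mu(r)\le\widetilde O\Big(1+\frac{r^{1-\beta}}{\sqrt N}\Big).$$
*In case (P) this holds for all $r\le N$, and in particular $\mu=N^{1/2-o(1)}$.*

The last assertion uses only that $\mu(r)$ is nondecreasing.

The proof of Theorem 7 constructs barriers, that is, arcs on which every approximate solution is small. It follows the multiscale scheme of Fröhlich and Spencer (1983). The use of barriers in one dimension goes back to Simon and Spencer (1989).

Let $\theta=\varepsilon(2s-1)/20$. Since $t\asymp k$, we may assume $w\le N^{-\varepsilon/2}$. If $\Lambda\le N^{10\theta}P^2/w$, then $N\le N^{10\theta}(P/w)^2$ and we can take $S_k=\{1,\dots,N\}$. We assume the opposite inequality and set
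$$\gamma=\frac{w}{2P^2\xi_0^2},\qquad h=\frac{\theta\ln N}\gamma,\qquad Y=N^{\theta/20},\qquad\tau=N^{-\theta/4},$$
$$L_j=Y^jh/4,\qquad M_j=N^{4\theta}(\ln N)^{2j}L_j/P.$$
Let $J$ be the largest integer with $L_J\le\Lambda N^{-5\theta}$. Then $1\le J\le20/\theta$, and
$$\ell\le h\le\widetilde O(\ell),\qquad P/L_0\le w,\qquad\sqrt w\le w^{2s-1}\le N^{-10\theta}.\tag{11}$$

All probabilities in the rest of this subsection refer to a Poisson process of intensity $1/w$. This process has exactly $N$ points on the circle with probability at least $1/(3\sqrt N)$. Statements that hold for it w.o.p. therefore hold w.o.p. for our sample.

The first barriers come from dropping the remainder in (9). This leaves the model of Frisch and Lloyd (1960),
$$-\varphi''-\xi_0^2\varphi=\tfrac2PW\varphi.\tag{12}$$
Write $\rho=(\xi_0^2\varphi^2+\varphi'^2)^{1/2}$ and $\eta=\exp((\ln N)^{3/4})$. Call $x\in\Gamma$ *$0$-good* if every solution of (12) on $B(x,2h)$ satisfies
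$$\rho(x')\le\eta\, e^{\gamma|x'-x|}\rho(x)\ \text{ for }x'\in B(x,2h),\qquad\|\rho\|_{L^2(B(x,h))}\ge\eta^{-1}N^\theta\gamma^{-1/2}\rho(x).\tag{13}$$

**Lemma 9.** *A given point is $0$-good with probability $1-o(1)$.*

To pass to larger scales we need an estimate of the type introduced by Wegner (1981). Let $L=L_j$ with $j\le J$, and let $1\le b\le Y$. Roll the arc $[x-30L,\,x-30L+l)$, with its sample points, into a circle of length $l$. Let $\mathcal N(E,l)$ be the largest dimension of a space of functions on this circle on which $\langle Au,u\rangle\le E\int u^2d\nu$. With $\delta=P/(bL)$, call $x$ *$(L,b)$-resonant* if
$$\int_{60L}^{120L}\big[\mathcal N(1+\delta,l)-\mathcal N(1-\delta,l)\big]\frac{dl}l\ge\ln2 .$$

**Lemma 10.** *A given point $x$ is $(L,b)$-resonant with probability at most $C/b$. If the sample is regular and $x$ is not $(L,b)$-resonant, then every $u$ supported in $B(x,10L)$ satisfies*
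$$\|u\|\le C\,(bL/P)\,\|\mathcal Lu\|.$$

**Proof.** Let $F=\mathrm E\,\mathcal N$. Dilate the circle by $\alpha\ge1$, keeping the weight $w$ of each point. By (3), this multiplies $\langle Au,u\rangle$ by at most $\alpha^{-cP}$. It leaves $\int u^2d\nu$ unchanged and lowers the intensity to $1/(\alpha w)$. Restoring the intensity by adding points can only increase $\mathcal N$. Hence
$$F(E\alpha^{cP},l)\le F(E,\alpha l).$$
For $E\le1$ we have $\mathcal N(E,l)\le\operatorname{tr}G^{1/2}(1+\nu)G^{1/2}$, so $F(E,l)\le Cl$. Take $E=1-\delta$ and $E\alpha^{cP}=1+\delta$, so that $\ln\alpha\le C\delta/P$. The expected value of the integral defining resonance is then at most
$$\int_{60L}^{120L}[F(E,\alpha l)-F(E,l)]\frac{dl}l\le\int_{120L}^{120\alpha L}F(E,l)\frac{dl}l\le\frac{CL\delta}P=\frac Cb .$$
Markov's inequality gives the first claim.

For the second claim, suppose $u\ne0$ and $\|\mathcal Lu\|\le c_1\delta\|u\|$, where $c_1$ is a small constant. Regard $u$ as a function on the circle of length $l\in[60L,120L]$. On either circle, the part of the kernel of $G$ at distances above $L$ has norm $O((P/L)^{2s})$ by Lemma 1. This is $o(\delta)$ by (11). So $\|\mathcal Lu\|\le Cc_1\delta\|u\|$ on the new circle as well.

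It follows that $\|u\|\le2\|G(1+\nu)u\|\le C\|u\|_{L^2(1+\nu)}$. The operator $G(1+\nu)$ is compact and self-adjoint on $L^2(1+\nu)$, so it has an eigenvalue $1+\delta_1$ with $|\delta_1|\le Cc_1\delta$. The eigenfunction $u_1$ satisfies $(A-\nu)u_1=-\delta_1(1+A)u_1$.

By regularity, the forms $A+\nu$ and $1+A$ are comparable. The operator $(A+\nu)^{-1}(A-\nu)$ is self-adjoint for the form $A+\nu$, and it differs from the identity by finite rank. It therefore has an eigenvalue $\delta_2$ with $|\delta_2|\le Cc_1\delta$. Thus $\mathcal N(\cdot,l)$ jumps at $(1+\delta_2)/(1-\delta_2)$, which lies in $(1-\delta,1+\delta)$ if $c_1$ is small. As this holds for every $l$, the point $x$ is resonant. ∎

The next lemma gives the cost of cutting a function off. Let $L_0\le L\le L_J$, and let $x_-,x_+$ be at distance at least $2L$. Let $\chi$ rise from $0$ to $1$ in $B(x_-,L/4)$, fall back in $B(x_+,L/4)$ and be constant elsewhere, with $i$th derivative $O(L^{-i})$.

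**Lemma 11.** *For a regular sample,*
$$\|[\mathcal L,\chi]u\|\le C\sum_\pm\Big(\frac PL\|u\|_{B(x_\pm,L)}+\Big(\frac PL\Big)^{2s}\|u\|_{x_\pm,L}\Big).$$
*The norm $\|[\mathcal L,\chi]u\|_{[x_-+L,\,x_+-L]}$ is bounded by the second term alone.*

Call $x\in\Gamma$ *$(j+1)$-good* if it is not $(L_{j+1},\ln N)$-resonant and each of the four arcs $x\pm[2L_{j+1},3L_{j+1}]$ and $x\pm[5L_{j+1},6L_{j+1}]$ contains a $j$-good point.

Being $j$-good depends only on the sample in $B(x,90L_j)$. So an arc of length $L_{j+1}$ contains at least $Y/200$ independent candidates for a $j$-good point. By Lemmas 9 and 10 and induction, each point is $j$-good with probability at least $1/2$. Moreover, for $j<J$, a given arc of length $L_{j+1}$ contains a $j$-good point w.o.p.

**Lemma 12.** *If the sample is typical, $j\le J$ and $x$ is $j$-good, then every $u\in H^s$ satisfies*
$$\|u\|_{B(x,L_j)}\le\tau\big(\|u\|_{x,L_j}+M_j\|\mathcal Lu\|_{B(x,20L_j)}\big).\tag{14}$$

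**Proof.** The case $j=0$ is proved in the appendix. Assume (14) for $j$, and write $L=L_j$, $L'=L_{j+1}$ and $\mathcal G=\|\mathcal Lu\|_{B(x,10L')}$.

Suppose that $x$ is not $(L',b)$-resonant, and that $x_\pm\in x\pm[2L',6L']$ are $j$-good. Apply Lemma 10 to $\chi u$, using $\mathcal L\chi u=\chi\mathcal Lu+[\mathcal L,\chi]u$. Bounding the commutator by Lemma 11, (11) and (14), we get
$$\|u\|_{[x_-+L,\,x_+-L]}\le CbY\tau\big(\|u\|_{x_-,L}+\|u\|_{x_+,L}+M_j\mathcal G\big).\tag{15}$$
If $x_\pm\in x\pm[5L',6L']$, this gives
$$\|u\|_{B(x,4L')}\le CbY\tau\big(\|u\|_{x,L'}+M_j\mathcal G\big).\tag{16}$$
If $x_\pm\in x\pm[2L',3L']$, then $\|u\|_{x_\pm,L}\le\|u\|_{B(x,4L')}+CY^{-q}\|u\|_{x,L'}$. Insert this and (16) in (15), with $b=\ln N$:
$$\|u\|_{B(x,L')}\le C\tau\big(b^2Y^2\tau+bY^{1-q}\big)\|u\|_{x,L'}+CbY\tau M_j\mathcal G .$$
The bracket tends to zero because $q>1$, and $CbYM_j\le M_{j+1}$. This is (14) for $j+1$. ∎

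**Proof of Theorem 7.** For $1\le j\le J$, choose a maximal $L_j$-separated subset of $\Gamma$. Call the arcs $B(x,L_j)$ around its points *$j$-cells*. They cover $\Gamma$ with bounded overlap. Call a $j$-cell *bad* if its center is $(L_j,Y)$-resonant.

A $(j+1)$-cell meets $O(Y)$ of the $j$-cells, and each of these is bad with probability $O(1/Y)$. They split into $O(1)$ families of independent cells. So w.o.p. every $(j+1)$-cell meets at most $\ln^2N$ bad $j$-cells. Also w.o.p., for the center $x$ of every $j$-cell, both arcs $x\pm[5L_j,6L_j]$ contain $(j-1)$-good points.

Assume these events and that the sample is typical, and let $u$ be as in (5). By (16) with $b=Y$, every $j$-cell that is not bad satisfies
$$\|u\|_{B(x,L_j)}\le CY^2\tau\big(\|u\|_{x,L_j}+M_{j-1}\|\mathcal Lu\|_{B(x,10L_j)}\big).$$
Let $\Gamma_0$ be the set of points of $\Gamma$ that lie in no such cell, at any scale. We have $\sum_x\|u\|_{x,L_j}^2\le C\|u\|^2$, and (5) gives $M_{j-1}\|\mathcal Lu\|\le\|u\|$. Squaring and summing over cells and scales, we obtain
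$$\|u\|_{\Gamma\setminus\Gamma_0}\le CY^2\tau\|u\|\le N^{-\theta/10}\|u\|.\tag{17}$$
Each point of $\Gamma_0$ lies in a bad cell at every scale. Counting these cells from scale $J$ downward gives
$$|\Gamma_0|\le C\,\frac\Lambda{L_J}(\ln N)^{2J}L_1\le N^{6\theta}P^2/w.\tag{18}$$

Let $S_k$ index the sample points within distance $1$ of $\Gamma_0$. By Lemma 2 and (18), $|S_k|\le CN^{6\theta}(P/w)^2\le N^{2+\varepsilon}/k^{2-2\beta}$. By Lemma 2, (5) and (17),
$$w\sum_{i\notin S_k}V_{i,k}^2\le C\|u\|_{\Gamma\setminus\Gamma_0}^2\le CN^{-\theta/5}w .$$
This completes the proof. ∎

## 4 Application of the Coherence Bounds to the Nyström Method

For the Sobolev kernel on the circle, Corollary 8 shows that the condition $m\ge C\mu^2\ln^2N$ behind (1) requires $N^{1-o(1)}$ columns. Restricting attention to the top eigenvectors helps only in part. A condition of the form $m\ge r\mu(r)^2$ cannot be met once $r\ge N^{2/3+\varepsilon}$.

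This limits the entrywise hypothesis, and says nothing against the accuracy of the low rank approximation. The analyses of Gittens (2011) and Bach (2013) use sums over many eigenvectors instead. The subspace coherence of Gittens, in particular, stays bounded.

**Proposition 13.** *W.o.p., $\frac Nr\max_i\sum_{k\le r}V_{i,k}^2=O(1)$ for all $r\le N(\ln N)^{-C}$.*

**Proof.** By the proof of Proposition 3, there is a $t=O(r)$ with $\sigma(t)\le\lambda_r/N$. Let $\mathbf v$ be a unit vector in the span of $\mathbf v_1,\dots,\mathbf v_r$, and let $u$ be its rescaled kernel interpolant. Then $\langle\tilde Au,u\rangle\le\int u^2d\nu=w$. By (6), $\|\mathbf v\|_\infty^2\le Cw=O(r/N)$. Maximizing over $\mathbf v$ gives the claim. ∎

Localization does harm the Nyström method when it is used to compute individual eigenvectors. Sample $m$ of the data points uniformly without replacement. Let $\widehat K$ be their kernel matrix, with ordered eigenvectors $\widehat{\mathbf v}_l$, and let $K_b\in\mathbb R^{N\times m}$ contain the sampled columns. Williams and Seeger (2001) approximate $\mathbf v_l$ by a multiple of
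$$\widetilde{\mathbf v}_l=K_b\widehat{\mathbf v}_l/\|K_b\widehat{\mathbf v}_l\|_2 .$$

**Theorem 14.** *Let $0\le\beta<1/2$, $\varepsilon>0$ and $N^\varepsilon\le m\le N$. There is a $c>0$ such that, w.o.p.,*
$$|\langle\widetilde{\mathbf v}_l,\mathbf v_k\rangle|\le m^{-c}\qquad\text{whenever}\quad m^{\frac1{2-2\beta}+\varepsilon}\le l\le m^{1-\varepsilon},\quad k\le N^{\frac1{2-2\beta}} .$$

**Proof.** The sampled points are independent and uniform, so Section 3 applies to $\widehat K$ with $m$ in place of $N$. Let $u$ and $\Gamma_0$ belong to $\widehat{\mathbf v}_l$. Then $\widetilde{\mathbf v}_l$ is proportional to $(u(\Lambda x_i))_{i\le N}$.

We have $P^2/(w\Lambda)\asymp m/l^{2-2\beta}\le m^{-\varepsilon}$, so (18) gives $|\Gamma_0|\le m^{-\varepsilon/2}\Lambda$. By (5) and Lemma 2, $\|u\|\le C\|u\|_{L^2}$.

The full sample is also regular w.o.p. on this circle. Its measure $\nu_N=\frac\Lambda N\sum_{i\le N}\delta_{\Lambda x_i}$ therefore satisfies $\int u^2d\nu_N\ge c\|u\|^2$. At most $Cm^{-\varepsilon/2}N$ data points lie within distance $1$ of $\Gamma_0$. By (17), the other coordinates of $\widetilde{\mathbf v}_l$ have Euclidean norm $O(m^{-\theta/10})$. Hence
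$$|\langle\widetilde{\mathbf v}_l,\mathbf v_k\rangle|\le Cm^{-\varepsilon/4}\sqrt N\,\|\mathbf v_k\|_\infty+Cm^{-\theta/10}.$$
By Theorem 4, $\sqrt N\|\mathbf v_k\|_\infty=\widetilde O(1)$, and the claim follows. ∎

**Remark 15.** Consider a Sobolev kernel and $N^\varepsilon\le m\le\sqrt N$. For $m^{1/2+\varepsilon}\le l\le m^{1-\varepsilon}$, the Nyström eigenvector $\widetilde{\mathbf v}_l$ is then nearly orthogonal to its target $\mathbf v_l$. Reordering does not help, since it is nearly orthogonal to each of $\mathbf v_1,\dots,\mathbf v_m$.

## 5 Conclusion

We determined, up to a factor $N^{o(1)}$, the largest entry of each of the first $N^{1-\varepsilon}$ eigenvectors for two families of kernel matrices on the circle. Under a power law, only about the top $\sqrt N$ eigenvectors are incoherent, whatever the exponent. Faster decay moves this threshold to $N^{1/(2-2\beta)}$, and for $\beta\ge1/2$ incoherence holds up to rank $N/\mathrm{polylog}\,N$.

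The analysis is limited to uniform data in one dimension. It gives no lower bound for individual eigenvectors of index $N^{1-o(1)}$, and for $\beta>0$ it does not determine $\mu(N)$.

## Appendix

### Proof of Lemma 1

Let $F$ be $G$ or $R$; both are even. We claim that
$$|F^{(i)}(\xi)|\le C_i\langle\xi\rangle^{-2s}(P^{-1}+|\xi-1|)^{-i}\quad(\xi\ge\tfrac12,\ i\ge0),$$
$$|F^{(i)}(\xi)|\le C_i\,\xi^{2s-i}\quad(0<\xi\le\tfrac12,\ i\ge1).$$
The second bound follows directly from the definitions.

For the first, it suffices by Cauchy's estimate to show that $F$ is holomorphic and $O(\langle\xi\rangle^{-2s})$ in the disc of radius $c(P^{-1}+|\xi-1|)$ around $\xi$. For $|z-1|\le c_1/P$ we have $A(z)-1=P(z-1)(1+O(P|z-1|))$. So $G$ and $R$ are bounded there if $c_1$ is small. If $c$ is small compared with $c_1$, then on the discs not contained in this region $|A(z)|$ stays away from $1$, and $|A(z)|\ge c|z|^{2s}$ to the right of $1$. This proves the claim, and with it the first two assertions.

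Now subtract $F(0)$ times a fixed bump at the origin. Split the rest by a smooth dyadic partition around $0$, $\pm1$ and infinity, stopping at width $1/P$ around $\pm1$. Integrating by parts, a piece of width $\delta$ has kernel $O(\delta\langle\delta x\rangle^{-i})$ for every $i$. Pieces near the origin have an extra factor $\delta^{2s}$, and each derivative in $x$ costs a factor $C\langle\delta\rangle$.

For $|x|\ge1$, the pieces near $0$ and infinity sum to $O(|x|^{-1-2s})$. The pieces near $\pm1$ sum to $O(\omega(x))$. ∎

### Proof of Lemma 2

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Consider independent centered vectors of norm at most $a$ whose second moments sum to at most $v$. Their sum has norm above $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$.

Point masses are bounded in $H^{-s}$, so this applies to $1_IW$ with $a,v\le Cw$. Take $r=\frac12\sqrt w\ln^4N$ and a union bound over arcs with endpoints in $w\mathbb Z$. Except with probability $O(N\exp(-\ln^4N))$, every gap of this grid contains at most $\ln^4N$ points. Moving an endpoint within a gap then changes the norm by $O(w\ln^4N)$. This proves the probability bound.

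Since $H^s$ is an algebra, regularity gives $\|W\psi_nu\|_-\le C\sqrt w\ln^4N\,\|\psi_nu\|$. Summing squares bounds $W$, and hence $RW$, on $H^s$. For $\|\cdot\|_{\max}$, use Lemma 1 and $\sum_{d\in\mathbb Z}\omega(d)\le C\ln N$. The bound on the mass of a unit arc follows by pairing $1_IW$ with a bump, and it implies the last assertion. ∎

### Proof of Lemma 5

Let $Q_0=T-W=WRT$ for a regular sample, and $Q_0=0$ otherwise. Its norm from $H^s$ to $H^{-s}$ is $\widetilde O(w)$.

*The mean.* By rotation invariance, $\mathrm EQ_0$ is a real even multiplier $\Sigma(\xi)=\widetilde O(w)\langle\xi\rangle^{2s}$. Let $\xi,\xi'\in[-3,3]$ be frequencies of the circle. Conjugation by $e^{\mathrm i(\xi'-\xi)x}$ fixes $W$, and it replaces $R$ by the shifted multiplier $R_1$ and $T$ by $T_1=W(1-R_1W)^{-1}$. Since $T_1-T=T_1(R_1-R)T$, Lemmas 1 and 2 give
$$|\Sigma(\xi)-\Sigma(\xi')|\le\widetilde O(wP)\,|\xi-\xi'|.$$
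Interpolate $\Sigma$ linearly between frequencies. By continuity, there is a $\xi_0\in[\frac12,\frac32]$ with $\xi_0^2=1+\frac2P\Sigma(\xi_0)$. Then $\Sigma_0=\Sigma(\xi_0)$, and $|\Sigma(\xi)-\Sigma_0|\le\widetilde O(wP)D(\xi)$ for all $\xi$.

*The fluctuation.* We use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp (2016). Let $X$ be a bounded symmetric matrix depending on independent variables, and let $X^{(i)}$ be obtained by resampling the $i$th variable. Let $\mathcal V=\frac12\sum_i\mathrm E'(X-X^{(i)})^2$, where $\mathrm E'$ averages over the new variable. Then for every integer $j\ge1$,
$$\mathrm E\operatorname{tr}(X-\mathrm EX)^{2j}\le(4j)^j\,\mathrm E\operatorname{tr}\mathcal V^j .$$

Take for $X$ the compression of $D^{-1/2}Q_0D^{-1/2}$ to $|\xi|\le N^{20}$. The higher frequencies are negligible, because $\|y\|\le CN^{-5}\|y\|_D$ there. Suppose that the sample is regular both before and after $x_i$ is replaced by $x_i'$. The resolvent identity gives $T^{(i)}-T=(Z^{(i)})^*(W^{(i)}-W)Z$, and so
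$$\langle(Q_0^{(i)}-Q_0)y,z\rangle=w\Big[(Z-1)y\cdot Z^{(i)}z+y\cdot(Z^{(i)}-1)z\Big]_{\Lambda x_i}^{\Lambda x_i'} .$$

If $\|z\|_D\le1$, then (7) and Lemma 2 give $\sup|Z^{(i)}z|=\widetilde O(1)$ and $\sup|(Z^{(i)}-1)z|=\widetilde O(\sqrt w)$. So these terms contribute to $\sum_i\mathrm E'\|(Q_0^{(i)}-Q_0)y\|_{D^*}^2$ at most
$$\widetilde O(w)\int\big(|(Z-1)y|^2+wy^2\big)\,d(1+\nu)\le\widetilde O(w^2)\|y\|^2\le\widetilde O(w^2\ell)\|y\|_D^2 .$$

The terms involving an irregular sample are at most $N^C$ and occur with probability at most $2\exp(-\ln^3N)$. They are negligible for $j=\lceil\ln N\rceil$. The dimension of $X$ is polynomial in $N$, so Markov's inequality gives $\|X-\mathrm EX\|_2=\widetilde O(w\sqrt\ell)$ w.o.p. Together with the estimate of the mean, this bounds $Q$.

For $W$ the mean is zero and the increment is $w[yz]_{\Lambda x_i}^{\Lambda x_i'}$. The same calculation gives the variance bound $\widetilde O(w\ell)$. ∎

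### Proof of Lemma 9

We use the phase method for weak disorder (Pastur and Figotin, 1992). Take $x=0$, write $(\xi_0\varphi,\varphi')=\rho(\sin\vartheta,\cos\vartheta)$, and let $a=2/(P\xi_0)$. Between sample points,
$$(\ln\rho)'=\tfrac a2\sin2\vartheta,\qquad\vartheta'=\xi_0-a\sin^2\vartheta .$$
At a sample point, $\ln\rho$ changes by $\frac12\ln(1-aw\sin2\vartheta+a^2w^2\sin^2\vartheta)$, and $\vartheta$ changes by $aw\sin^2\vartheta+O(a^2w^2)$.

Points arrive at rate $1/w$, so the first order terms cancel. The drift of $\ln\rho$ is $f(\vartheta)+O(\gamma w)$, where
$$f(\vartheta)=a^2w\big(\tfrac12\sin^2\vartheta-\tfrac14\sin^22\vartheta\big).$$
The average of $f$ is $a^2w/8=\gamma$. Let $F=O(\gamma)$ be a periodic solution of $\xi_0F'=\gamma-f$. The drift of $F(\vartheta)$ is $\xi_0F'(\vartheta)+O(\gamma w)$.

Hence $\ln\rho(x')+F(\vartheta(x'))-\gamma x'$ is a martingale plus an error $O(\gamma wx')$. The martingale has variance $O(\gamma x')$. By Doob's inequality, for any fixed initial vector with $\rho(0)=1$, with probability $1-o(1)$,
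$$\eta_0^{-1}\le\rho(x')e^{-\gamma x'}\le\eta_0\quad(0\le x'\le2h),\qquad\eta_0=\exp\big((\ln N)^{2/3}\big).\tag{19}$$
The $o(1)$ is uniform in the initial vector, and the same holds to the left of $0$. Applying this to two basis vectors proves the first half of (13).

The norms of $\rho$ in $L^2[-h,0]$ and $L^2[0,h]$ define Euclidean norms $n_-$ and $n_+$ on the plane of initial vectors. Let $S=N^\theta\gamma^{-1/2}$. By (19), the maximum of each norm on the unit circle lies between $cS/\eta_0$ and $C\eta_0S$.

Let $\mathbf e,\mathbf e'$ be the principal axes of $n_-$, with the maximum attained at $\mathbf e'$. The vector $\mathbf e$ is independent of the sample to the right of $0$. So (19) gives $n_+(\mathbf e)\ge cS/\eta_0$ with probability $1-o(1)$.

Now consider the unit vector $\mathbf e\cos\alpha+\mathbf e'\sin\alpha$. If $|\sin\alpha|\ge\eta_0^{-3}$, its $n_-$ norm is at least $cS/\eta_0^4$. Otherwise its $n_+$ norm is at least $cS/\eta_0-CS/\eta_0^2$. This proves the second half of (13). ∎

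### Proof of Lemma 11

We have $[\mathcal L,\chi]u=-\sum_{n'}[G,\chi]f_{n'}$, where $f_{n'}=(1+\nu)\psi_{n'}u$ and $\|f_{n'}\|_-\le C\|\psi_{n'}u\|$.

First let $n'\in B(x_\pm,L)$. Replacing $\chi$ by $\chi-\chi(n')$ does not change the commutator. So (4) gives
$$\|\psi_n[G,\chi]f_{n'}\|\le CL^{-1}\langle n-n'\rangle\,\omega(n-n')\,\|\psi_{n'}u\| .$$
Since $2s>1$, we have $\sum_d\langle d\rangle\omega(d)\le CP$. Young's inequality yields the first term.

Next let $n'$ be at distance $d>L$ from $\{x_-,x_+\}$. Then $[G,\chi]f_{n'}=(\chi(n')-\chi)Gf_{n'}$ vanishes on $B(n',d/2)$. By (4), its norm is at most $CP^{2s}d^{-2s-1/2}\|\psi_{n'}u\|$. Summing over $n'$ by Cauchy–Schwarz, and using $q<2s$, yields the second term.

Finally, for $n\in[x_-+L,x_+-L]$ we have $\psi_n[G,\chi]f_{n'}=\psi_nG(\chi-1)f_{n'}$. This vanishes unless $|n-n'|\ge L/2$. Since $\sum_{d\ge L/2}\omega(d)\le C(P/L)^{2s}$, the last assertion follows. ∎

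### Proof of Lemma 12 for $j=0$

Here $\lesssim$ hides factors $N^{o(1)}$. Take $x=0$, and normalize $u$ so that the bracket in (14) equals $1$. Let $\chi$ be the cutoff of Lemma 11 with $L=h$ and $x_\pm=\pm3h$. Put $g=\mathcal L\chi u$. By that lemma and (11),
$$\|\chi u\|\le C,\qquad\|g\|\le CP/h,\qquad\|g\|_{B(0,2h)}\le CN^{-4\theta}P/h .$$
Apply Proposition 6 to $\chi u$. The resulting $y$ and $e$ satisfy
$$\|y\|_{H^1}\le C,\qquad\|y\|_D\le C\ell^{-1/2},\qquad\|\chi u-y\|\lesssim\sqrt w,\qquad\|e\|_-\lesssim w .$$
We will show that $y$ is close to an exact solution of (12).

Let $\varphi$ solve (12) with $\rho(0)\le2$. By (13), $\rho\lesssim N^\theta$ on $B(0,h+2)$. The functions $y$ and $\varphi$ are continuous, and their derivatives have bounded variation. By (9), their Wronskian $\Omega=y\varphi'-y'\varphi$ satisfies
$$\Omega'=\tfrac2P\,\varphi e .$$

Let $\psi$ be a smooth even bump on $[-1,1]$ with integral $1$. For $-h\le a<a'\le h$, put $\zeta=\psi*1_{[a,a']}$ and $z=\zeta\varphi$. Then
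$$(\psi*\Omega)(a')-(\psi*\Omega)(a)=\tfrac2P\langle e,z\rangle .$$
The function $z$ satisfies $-z''-\xi_0^2z=\frac2PWz-\zeta''\varphi-2\zeta'\varphi'$. The last two terms have $L^1$ norm $\lesssim N^\theta$, and hence $D^*$ norm $\lesssim N^\theta$ by (7). Using (8) and absorbing the term $Wz$, we find $\|z\|_D\lesssim N^\theta$. Thus $\|z\|\lesssim N^\theta\sqrt\ell$.

Lemma 5 gives $\|Q\|_{D\to D^*}\lesssim P\sqrt w$. The three parts of $e$ in (9) therefore satisfy
$$\frac{|\langle Qy,z\rangle|}P\lesssim\frac{N^\theta\sqrt w}{\sqrt\ell},\qquad\frac{|\langle TRg_1,z\rangle|}P\lesssim\frac{N^\theta\sqrt w}{\sqrt\ell},\qquad\frac{|\langle g_1,z\rangle|}P\lesssim\frac{N^{-3\theta}}{\sqrt\ell}.$$
The last bound uses only the norm of $g$ on $B(0,2h)$. By (11), the oscillation of $\psi*\Omega$ on $[-h,h]$ is $\lesssim N^{-3\theta}\ell^{-1/2}$.

The difference $\Omega-\psi*\Omega$ is the convolution of $\Omega'$ with a function supported in $[-1,1]$ whose Fourier transform is $O(\langle\xi\rangle^{-1})$. Multiplication by a bounded Lipschitz function is bounded on $H^{-1}$. So this difference has norm $\lesssim N^\theta\|e\|_-\lesssim N^{-3\theta}$ in $L^2[-h,h]$. Altogether, $\Omega$ is within $N^{-3\theta+o(1)}$ of a constant in $L^2[-h,h]$.

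Apply this to the solutions $\varphi_1,\varphi_2$ with initial data $(\varphi,\varphi')=(1,0)$ and $(0,1)$. Their mutual Wronskian is $1$, so
$$y=\Omega_2\varphi_1-\Omega_1\varphi_2,\qquad y'=\Omega_2\varphi_1'-\Omega_1\varphi_2' .$$
Replacing $\Omega_1$ and $\Omega_2$ by their constants gives a solution $\varphi$ of (12) with $\|y-\varphi\|_{H^1[-h,h]}\lesssim N^{-2\theta}$. In particular, $\|\varphi\|_{H^1[-h,h]}\le C$.

For this solution, the second half of (13) gives $\rho(0)\lesssim N^{-\theta}\gamma^{1/2}$. The first half then gives $\|\varphi\|_{H^1[-h/2,h/2]}\lesssim N^{-\theta/2}$. Therefore
$$\|u\|_{B(0,h/4)}\lesssim N^{-\theta/2}+N^{-2\theta}+\sqrt w ,$$
so the left side is at most $\tau=N^{-\theta/4}$ for large $N$. ∎
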